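# Monotone Games with Ranked Objectives: Doubly Exponential Weights for the Regularized Penalty Method and a Polynomial-Time Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized penalty method of Sun and Hu adds three monotone maps with separated weights: a penalty gradient, a pseudo-gradient and a Tikhonov term. We ask how the weights must separate when the players have $K+1$ ranked objectives. For piecewise affine monotone games, we determine the worst-case error up to a constant factor. Accuracy $\eta$ requires a ratio of order $\eta^{-(2^K-1)}$ between the extreme weights, whereas $\eta^{-K}$ suffices for potential games. For the full-information dynamics, no time-varying schedule avoids a doubly exponential cost. Nevertheless, when the maps are affine, the selected equilibrium can be computed exactly in polynomial time, with the number of levels as part of the input.

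## I. Introduction

Noncooperative games with shared constraints are a standard model for networks of self-interested agents. A merely monotone game can have many equilibria, and the remaining freedom can be spent on further objectives. For example, a team of robots may first stay connected, then compete for positions, then compete for bandwidth, and finally save energy. Each objective defines a game on the equilibrium set of the preceding one.

The usual way to handle such priorities is to add the objectives with separated weights. Sun and Hu [1] used the map $\varepsilon\nabla P+F+\delta\,\mathrm{Id}$, where $P$ penalizes the shared constraints and $F$ is the pseudo-gradient. They obtained the least-norm variational equilibrium when $\delta\to0$ and $\delta^2\varepsilon\to\infty$. Under an error bound, $\delta\varepsilon\to\infty$ is enough [2]. Nested variational inequalities with two levels are studied in [3], [4], and hierarchies of many convex minimization problems in [5], [6]. Games with many levels appear in [7], under a different solution concept in which each player optimizes lexicographically against fixed opponents. That work replaces an exponentially large system of necessary conditions by one of polynomial size and gives a locally convergent solver.

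In this work, we ask what the coupling between $\delta$ and $\varepsilon$ becomes when there are many levels, and whether its cost is intrinsic to the equilibrium being sought. There are two contributions.

(a) For weights $w_0\ge\dots\ge w_K>0$, the worst-case error is of order $\max_k w_k^2/(w_{k-1}w_K)$. This gives a necessary and sufficient condition for convergence, and it forces the weights to separate doubly exponentially in $K$. The effective running time of the full-information dynamics is doubly exponential as well. For piecewise linear-quadratic potential games, only the ratios of adjacent weights matter.

(b) For affine monotone maps on a polytope, all the nested equilibrium sets and the final equilibrium can be computed exactly in polynomial time. For one level, this follows from convex quadratic programming [8]–[10]. To our knowledge, no polynomial bound was known when the number of levels is part of the input. No strict complementarity or rank condition is needed.

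Section II collects notation and known facts, and Section III formulates the problem. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $|\cdot|_1$ is the sum of the absolute values of the entries of a vector or matrix. The componentwise positive part of $v$ is $v_+$. For a closed convex set $X$, the projection is $\mathcal P_X$ and the normal cone at $x$ is $\mathcal N_X(x)$. The solution set of the variational inequality $\mathrm{VI}(X,F)$ is
$$\mathrm{SOL}(X,F)=\{x\in X: -F(x)\in\mathcal N_X(x)\}.$$
The letter $C$ denotes constants that may depend on the game, including $K$, but not on the weights.

### B. Preliminaries

A map $F$ is monotone if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. It is $\mu$-strongly monotone if $F-\mu\,\mathrm{Id}$ is monotone. It is piecewise affine if it is continuous and is affine on each of finitely many polyhedra covering $\mathbb R^N$. Such a map is globally Lipschitz.

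**Lemma 1** ([11]–[13]). Let $X$ be a nonempty polytope, let $F$ be continuous and monotone, and put $T=F+\mathcal N_X$. The set $S=\mathrm{SOL}(X,F)$ is nonempty, compact and convex, and the following hold.

(a) For every $v$, the solution of $\mathrm{VI}(X,F+\nu(\mathrm{Id}-v))$ tends to $\mathcal P_S[v]$ as $\nu\downarrow0$.

(b) If $F$ is $\mu$-strongly monotone, then $S$ is a single point, and $p\in T(z)$ implies $\operatorname{dist}(z,S)\le\|p\|/\mu$.

(c) (Robinson) If $F$ is piecewise affine, then the graph of $T$ is a finite union of polyhedra and $S$ is a polytope. There is $\kappa$ such that $p\in T(z)$ implies $\operatorname{dist}(z,S)\le\kappa\|p\|$.

(d) (Hoffman) For a polyhedron $G$ with sections $G_p=\{z:(z,p)\in G\}$, there is $\kappa$ such that $\operatorname{dist}(z,G_p)\le\kappa\|p\|$ whenever $z\in G_0$ and $G_p\ne\emptyset$. For intersecting polyhedra $Y,Z$, there is $\kappa$ such that $\operatorname{dist}(y,Y\cap Z)\le\kappa\operatorname{dist}(y,Z)$ for all $y\in Y$.

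We also use the fact that linear and convex quadratic programs with rational data can be solved exactly in polynomial time [8].

## III. Problem Formulation

Fix $K\ge2$. Player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i\in\mathbb R$, and the joint action $x$ lies in a set $\Omega$. The player has costs $f_i^0,\dots,f_i^K$, in decreasing order of priority. Put $F_k(x)=[\nabla_{x_i}f_i^k(x)]_{i\in\mathcal V}$. The last cost is $f_i^K=x_i^2/2$, so that $F_K(x)=x$.

**Assumption 1.** $\Omega$ is a nonempty polytope.

**Assumption 2.** Each $F_k$ is monotone and piecewise affine.

The next assumption is used only for the distributed algorithm.

**Assumption 3.** $\Omega=\Omega_1\times\dots\times\Omega_N$, and the players communicate over a connected undirected graph with adjacency matrix $[a_{ij}]$.

Define
$$S_{-1}=\Omega,\qquad S_k=\mathrm{SOL}(S_{k-1},F_k),\quad 0\le k\le K. \tag{1}$$
Thus $S_k$ is the set of variational equilibria of the $k$-th game under the shared constraint $x\in S_{k-1}$. By Lemma 1, these sets are nonempty polytopes, and $S_K=\{x^*\}$, where $x^*$ is the least-norm point of $S_{K-1}$. We call $x^*$ the *nested equilibrium*.

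For weights $w_0\ge\dots\ge w_K>0$, the map
$$\Phi_w=\sum_{k=0}^K w_kF_k$$
is $w_K$-strongly monotone. Let $x_w$ be the solution of $\mathrm{VI}(\Omega,\Phi_w)$. We will compare $\|x_w-x^*\|$ with
$$r(w)=\max_{1\le k\le K}\frac{w_k}{w_{k-1}},\qquad E(w)=\max_{1\le k\le K}\frac{w_k^2}{w_{k-1}w_K}. \tag{2}$$
Note that $r(w)\le E(w)$.

**Remark 1.** The method of [1] has $K=2$, $F_0=\nabla P$, $F_1=F$ and $w=(\varepsilon,1,\delta)$, with $P$ a multiple of $\|(Ax-b)_+\|^2$. Then $x^*$ is the least-norm variational equilibrium and $E(w)=\max\{\delta,1/(\delta\varepsilon)\}$.

## IV. Algorithms for Monotone Games with Ranked Objectives

We first analyze $x_w$, then the dynamics that track it, and finally an exact algorithm that uses no weights.

### A. Regularized Penalty Method for Nested VIs

The first lemma says that a force normal to an equilibrium set can be balanced by a proportionally small displacement.

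**Lemma 2.** In the setting of Lemma 1(c), there is $\kappa$ with the following property. For every $z\in S$ and $p\in\mathcal N_S(z)$, there is $z'\in X$ with $p\in T(z')$ and $\|z'-z\|\le\kappa\|p\|$.

*Proof:* Write the graph of $T$ as a finite union of polyhedra $G$, and let $R_G$ be the projection of $G$ onto the second factor. If $0\in R_G$, then the cone generated by the polyhedron $R_G$ is closed and coincides with $R_G$ in a ball around $0$. Choose a radius $\rho>0$ that works for all such $G$.

Let $u_\nu$ be the solution in Lemma 1(a) for $v=z+p$. Then $u_\nu\to\mathcal P_S[z+p]=z$, and
$$\nu p_\nu\in T(u_\nu),\qquad p_\nu:=p+z-u_\nu\to p.$$
One polyhedron $G$ contains $(u_\nu,\nu p_\nu)$ along a sequence $\nu\downarrow0$. Hence $(z,0)\in G$, and $p$ lies in the cone generated by $R_G$.

If $\|p\|\le\rho$, then $p\in R_G$, and Lemma 1(d) gives $z'$. Otherwise, take any $z'\in\mathrm{SOL}(X,F-p)$. It satisfies $\|z'-z\|\le(\operatorname{diam}X/\rho)\|p\|$. ∎

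For the lower bounds, we use the following quadratic game $\Gamma_K$. It has $2K-1$ players, with actions $\alpha_k,\beta_k$ for $1\le k\le K-1$ and one further action $\zeta$, all in $[-5,5]$. Apart from the Tikhonov level, the only nonzero costs are these:

- Player $\alpha_k$ has cost $\alpha_k^2/2$ at level $k-1$ and cost $\alpha_k(\beta_k-1)$ at level $k$.
- Player $\beta_k$ has cost $-\alpha_k(\beta_k-1)$ at level $k$.
- Player $\zeta$ has cost $(\zeta-1)^2/2$ at level $K-1$.

Every $F_k$ is affine and monotone, and the problem splits into the blocks $(\alpha_k,\beta_k)$ and $\zeta$. Level $k-1$ forces $\alpha_k=0$, after which level $k$ leaves $\beta_k$ free. Therefore $x^*$ has $\alpha_k=\beta_k=0$ and $\zeta=1$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For all weights, $\|x_w-x^*\|\le CE(w)$.

(b) In $\Gamma_K$, for all weights, $\|x_w-x^*\|\ge E(w)/(E(w)+2)$.

(c) In every game, error $\eta$ is attained with $w_0/w_K=O(\eta^{-(2^K-1)})$ as $\eta\downarrow0$. In $\Gamma_K$, error at most $\eta\le1/3$ requires
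$$w_0/w_K\ge(3\eta)^{-(2^K-1)}.$$

*Proof:* (a) We construct points $z_K,\dots,z_0$ such that
$$z_k\in S_{k-1},\qquad p_k:=-\sum_{j\ge k}w_jF_j(z_j)\in\mathcal N_{S_{k-1}}(z_k). \tag{3}$$
The point $z_K=x^*$ satisfies (3). Suppose that (3) holds for some $k\ge1$. The maps are bounded on $\Omega$, so $\|p_k\|\le Cw_k$. Apply Lemma 2 with $X=S_{k-2}$, $F=F_{k-1}$ and $p=p_k/w_{k-1}$. It gives a point $z_{k-1}$ satisfying (3) at index $k-1$, with
$$\|z_{k-1}-z_k\|\le Cw_k/w_{k-1}. \tag{4}$$

At the end of the construction, the vector $e=\Phi_w(z_0)+p_0$ belongs to $\Phi_w(z_0)+\mathcal N_\Omega(z_0)$. By Lipschitz continuity, (4) and the ordering of the weights,
$$\|e\|=\Big\|\sum_{j=1}^Kw_j\big(F_j(z_0)-F_j(z_j)\big)\Big\|\le C\sum_{1\le k\le j\le K}\frac{w_jw_k}{w_{k-1}}\le Cw_KE(w).$$
Lemma 1(b) gives $\|x_w-z_0\|\le CE(w)$, and (4) gives $\|z_0-x^*\|\le Cr(w)$. This proves (a).

(b) In $\Gamma_K$, the equation $\Phi_w(x)=0$ reads
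$$(w_{k-1}+w_K)\alpha_k=w_k(1-\beta_k),\qquad w_K\beta_k=w_k\alpha_k,\qquad w_K\zeta=w_{K-1}(1-\zeta).$$
Its solution has all coordinates in $[0,1]$, so it is $x_w$. It satisfies
$$\beta_k=\frac{w_k^2}{w_k^2+w_K(w_{k-1}+w_K)},\qquad 1-\zeta=\frac{w_K}{w_{K-1}+w_K}. \tag{5}$$
With $e_k=w_k^2/(w_{k-1}w_K)$, we get $\beta_k\ge e_k/(e_k+2)$ and $1-\zeta\ge e_K/(e_K+2)$.

(c) For $0<\theta\le1$, the weights
$$w_k=\theta^{\,2^K-2^{K-k}} \tag{6}$$
have $E(w)=\theta$ and $w_0/w_K=\theta^{-(2^K-1)}$. With (a), this proves the upper bound.

In $\Gamma_K$, error at most $\eta\le1/3$ forces $E(w)\le3\eta$ by (b). The ratios $R_k=w_k/w_K$ then satisfy $R_K=1$ and $R_{k-1}\ge R_k^2/(3\eta)$. The lower bound follows by induction. ∎

**Remark 2.** The implication $E(w)\to0\Rightarrow x_w\to x^*$ remains true if $F_{K-1}$ is only monotone and Lipschitz on $\Omega$, as in [1]. Start the construction with $z_K=z_{K-1}$ equal to the solution of $\mathrm{VI}(S_{K-2},w_{K-1}F_{K-1}+w_KF_K)$. This point tends to $x^*$ by Lemma 1(a), and the rest of the proof is unchanged. Sufficient conditions that couple the weights go back to Cabot [5] for convex minimization; see [2] for $K=2$.

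The next result shows that the coupling is needed only if equilibria of the same level have different marginal costs.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that each $F_k$ is constant on $S_k$. Then $\|x_w-x^*\|\le Cr(w)$. In particular, error $\eta$ is attained with $w_0/w_K=O(\eta^{-K})$.

*Proof:* Write $r=r(w)$. Since $\Omega$ is bounded, we may assume that $r$ is small. For each $j$, choose an affine piece of $F_j$ containing $x_w$. Let $\sigma$ be the intersection of these pieces with the smallest face of $\Omega$ containing $x_w$. Only finitely many polytopes $\sigma$ arise as $w$ varies.

We prove $\operatorname{dist}(x_w,S_k)\le Cr$ by induction. The case $k=-1$ is trivial, so assume the bound for $k-1$. Each possible $\sigma$ that misses $S_{k-1}$ has positive distance from it. Hence, for small $r$, our $\sigma$ meets $S_{k-1}$. Lemma 1(d) gives $z\in\sigma\cap S_{k-1}$ with $\|z-x_w\|\le Cr$. Since $z$ lies in the smallest face containing $x_w$,
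$$-\Phi_w(x_w)\in\mathcal N_\Omega(x_w)\subseteq\mathcal N_\Omega(z). \tag{7}$$

Let $y\in S_{k-1}$ and $j<k$. Both $y$ and $z$ lie in $S_j$. Thus $F_j(y)=F_j(z)=:c$, and their two variational inequalities give $c^T(y-z)=0$. The map $F_j$ is affine on $[z,x_w]$. Monotonicity between $y$ and $z+t(x_w-z)$ therefore gives, for $0<t\le1$,
$$t\,(F_j(x_w)-c)^T\big(z+t(x_w-z)-y\big)\ge0.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $F_j(x_w)^T(y-z)\le0$.

Together with (7), this yields $\sum_{j\ge k}w_jF_j(x_w)^T(y-z)\ge0$ for all $y\in S_{k-1}$. Hence
$$F_k(z)-\sum_{j\ge k}\frac{w_j}{w_k}F_j(x_w)\in F_k(z)+\mathcal N_{S_{k-1}}(z).$$
The left side has norm at most $Cr$. Lemma 1(c) gives $\operatorname{dist}(z,S_k)\le Cr$, which completes the induction. For the last statement, take $w_k=\theta^k$. ∎

**Remark 3.** Theorem 2 applies when each $F_k$ is the gradient of a convex potential, because such a gradient is constant on the set of minimizers [14]. The success of geometric weights is classical for lexicographic linear programs [15] and layered least squares [16].

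The order $r(w)$ is sharp. Give player $k\in\{1,\dots,K\}$ the cost $(x_k-1)^2/2$ at level $k-1$ and the cost $x_k^2/2$ at level $k$. Its error is at least $w_k/(2w_{k-1})$.

### B. Partial-Decision Information Algorithm

Normalize $w_0(t)=1$ and write $\delta(t)=w_K(t)$. With ranked objectives, the algorithm of [1] becomes
$$\begin{aligned}
\dot x_i&=\varsigma\big(\mathcal P_{\Omega_i}\big[x_i-\gamma[\Phi_w(y_i)]_i\big]-x_i\big),\\
\dot y_{ij}&=-\omega\sum_{l=1}^Na_{il}(y_{ij}-y_{lj}),\qquad j\ne i.
\end{aligned} \tag{8}$$
Here $y_i$ is player $i$'s estimate of $x$, with $y_{ii}=x_i$. The weights and the gains $\varsigma,\gamma,\omega$ are positive $C^1$ functions of time. The following tracking argument is adapted from [1].

**Proposition 1.** Suppose that $\gamma\delta$ is nonincreasing and that
$$\frac\gamma\delta\to0,\qquad \int_0^\infty\varsigma\gamma\delta\,dt=\infty,\qquad \frac{\|\dot w\|}{\varsigma\gamma\delta^2}\to0,\qquad \frac{\omega\delta}{\varsigma}\to\infty. \tag{9}$$
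Under Assumptions 1–3, every solution of (8) satisfies $x(t)-x_{w(t)}\to0$. Consequently, (8) converges to $x^*$ in all such games if and only if $E(w(t))\to0$.

*Proof:* Put $\phi=\|x-x_w\|$, $\psi=(\sum_i\|y_i-x\|^2)^{1/2}$ and $\rho=\varsigma\gamma\delta$. By Lemma 1(b), the path $x_{w(t)}$ is locally Lipschitz, with speed at most $C\|\dot w\|/\delta=o(\rho)$.

Let $\ell\ge1$ be a common Lipschitz constant of the maps $\Phi_w$. Eventually $\gamma\ell^2\le\delta$. Then $\mathcal P_\Omega\circ(\mathrm{Id}-\gamma\Phi_w)$ is a contraction with factor $1-\gamma\delta/2$ and fixed point $x_w$.

Deleting row $j$ and column $j$ from the graph Laplacian leaves a positive definite matrix. Let $\lambda_{\min}>0$ be the smallest eigenvalue over all $j$. For almost all large $t$,
$$\dot\phi\le-\tfrac\rho2\phi+\varsigma\gamma\ell\psi+o(\rho),\qquad \dot\psi\le-\omega\lambda_{\min}\psi+\sqrt N\varsigma(2\phi+\gamma\ell\psi).$$
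Set $\chi=\gamma\delta/(8\sqrt N)$ and $V=\phi+\chi\psi$. Since $\dot\chi\le0$ and $\rho\le\varsigma/\delta$, (9) gives, for large $t$,
$$\dot V\le-\tfrac\rho4\phi-\Big(\omega\lambda_{\min}-\frac{16\sqrt N\ell\varsigma}{\delta}\Big)\chi\psi+o(\rho)\le-\tfrac\rho4V+o(\rho).$$
As $\int\rho=\infty$, we get $V\to0$. The equivalence follows from Theorem 1(a) and (b). ∎

**Remark 4.** All the conditions hold for the weights (6) with $\theta=1/(1+t)$ and the gains $\gamma=\delta^2$, $\varsigma=\delta^{-4}$, $\omega=\delta^{-6}$.

### C. Convergence Rate Analysis

Theorem 1 leaves open whether a quickly varying schedule could reach $x^*$ sooner without tracking $x_w$. Consider the full-information dynamics
$$\dot x=\varsigma\big(\mathcal P_\Omega[x-\gamma\Phi_w(x)]-x\big). \tag{10}$$
Since $\varsigma$ can rescale time arbitrarily, we use the *effective time* $\tau=\int_0^t\varsigma\gamma\,ds$. It corresponds to the sum of the step sizes in an Euler discretization.

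**Theorem 3.** Run (10) on $\Gamma_K$ from $\alpha_k=0$, $\beta_k=1$, $\zeta=1$. Let $\varsigma>0$, $0<\gamma\le1$ and $1=w_0\ge\dots\ge w_K>0$ be arbitrary continuous functions. If $\|x-x^*\|\le\eta\le10^{-4}$ at effective time $T$, then
$$T\ge\tfrac12(256\eta)^{-(2^{K-1}-1)}.$$

*Proof:* Differentiate with respect to $\tau$. Fix $1\le k\le K-1$ and put $a=\alpha_k$, $u=1-\beta_k$. Without the projection, this block obeys
$$a'=-(w_{k-1}+\delta)a+w_ku,\qquad u'=-w_ka+\delta(1-u). \tag{11}$$
The function $g=1-a^2-u^2$ satisfies $g(0)=1$ and
$$g'+\delta g=2w_{k-1}a^2+\delta\big(a^2+(1-u)^2\big)\ge2w_{k-1}a^2. \tag{12}$$
Thus $g>0$, so $|\alpha_k|\le1$ and $0\le\beta_k\le2$. Both components of $\Phi_w$ in this block are then at most $3$ in absolute value. The projection is therefore inactive, and (11) describes the actual trajectory.

We have $g(T)\le2\eta$, while (12) gives $g(T)\ge\exp(-\int_0^T\delta)$. Hence there is $T_0\in[0,T]$, independent of $k$, with $\int_{T_0}^T\delta=\ln2$. Put $W_j=\int_{T_0}^Tw_j\ge\ln2$.

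On $[T_0,T]$, the integrating factor $\exp(-\int_\tau^T\delta)$ lies in $[1/2,1]$. So (12) gives
$$g\le4\eta\ \text{ on }[T_0,T],\qquad \int_{T_0}^Tw_{k-1}a^2\le2\eta. \tag{13}$$
By (11), $|(a^3)'|\le9w_{k-1}a^2$. Therefore $|a|^3\le\eta^3+18\eta<8^{-3}$ on $[T_0,T]$, and $u^2=1-g-a^2>1/4$ there. Since $u(T)>0$, continuity gives $u>1/2$ on the whole interval.

Integrate the first equation of (11), and apply the Cauchy–Schwarz inequality and (13):
$$\tfrac12W_k\le|a(T)|+|a(T_0)|+2\int_{T_0}^Tw_{k-1}|a|\le\eta+\tfrac18+2\sqrt{2\eta W_{k-1}}.$$
Since $\eta+1/8\le(\ln2)/4\le W_k/4$, it follows that
$$2W_{k-1}\ge\frac{(2W_k)^2}{256\eta}.$$
Start from $2W_{K-1}\ge1$, iterate down to $k=1$, and use $T\ge W_0$. ∎

**Remark 5.** With constant weights and $\gamma\le\delta/\ell^2$, the distance to $x_w$ decays at least as fast as $e^{-\delta\tau/2}$. Effective time $O(\eta^{-(2^K-1)}\log(1/\eta))$ therefore suffices in general, and $O(\eta^{-K}\log(1/\eta))$ suffices under Theorem 2. Our upper and lower exponents for the time differ by about a factor of two. The exponent for the weights in Theorem 1 is exact.

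### D. An Exact Polynomial-Time Algorithm

Now let $F_k(x)=M_kx+q_k$ and $\Omega=\{x:Ax\le b\}$, with $m$ inequalities. A direct recursion on (1) meets two obstacles. Each level introduces a multiplier for every existing inequality, which doubles the number of inequalities. Each level also uses the previous description twice, in primal and in dual form, which could double the bit length of the coefficients. Monotonicity removes both obstacles.

For an affine subspace $\mathcal A\subseteq\mathbb R^N\times\mathbb R^m$, put
$$\Pi(\mathcal A)=\{x:(x,s)\in\mathcal A\text{ for some }s\ge0\}.$$
Thus $\Omega=\Pi(\mathcal A_{-1})$ for $\mathcal A_{-1}=\{(x,s):Ax+s=b\}$.

Given $\mathcal A=(x^0,s^0)+L$, with $L$ linear, and $F(x)=Mx+q$, consider the linear conditions
$$(x,s)\in\mathcal A,\qquad (Mx+q,-\lambda)\in L^\perp. \tag{14}$$

**Lemma 3.** Suppose that $\Pi(\mathcal A)$ is a nonempty polytope and $F$ is monotone. There is $I\subseteq\{1,\dots,m\}$ such that $\mathrm{SOL}(\Pi(\mathcal A),F)=\Pi(\mathcal A')$, where
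$$\mathcal A'=\{(x,s+\lambda):\ (14)\text{ holds},\ s_I=0,\ \lambda_{I^c}=0\}. \tag{15}$$
For rational data, $I$ can be found in time polynomial in the sizes of $\mathcal A$, $M$ and $q$.

*Proof:* Let $D$ be the polyhedron given by (14) and $s,\lambda\ge0$. Let $D_0$ be its subset where $\lambda^Ts=0$. By linear programming duality, $\mathrm{SOL}(\Pi(\mathcal A),F)$ is the projection of $D_0$ onto $x$. In particular, $D_0\neq\emptyset$.

Take $(\bar x,\bar s,\bar\lambda)\in D_0$ and $(x,s,\lambda)\in D$. By (14), the vectors $(x-\bar x,s-\bar s)$ and $(M(x-\bar x),\bar\lambda-\lambda)$ are orthogonal. Hence
$$\lambda^Ts=(x-\bar x)^TM(x-\bar x)+\bar\lambda^Ts+\lambda^T\bar s.$$
All three terms on the right are nonnegative, so
$$D_0=\{(x,s,\lambda)\in D:\ (M+M^T)(x-\bar x)=0,\ \bar\lambda^Ts=\lambda^T\bar s=0\}. \tag{16}$$

Let $I$ consist of the indices $i$ such that $\lambda_i>0$ somewhere on $D_0$. Since (16) holds for every choice of $(\bar x,\bar s,\bar\lambda)\in D_0$, all points of $D_0$ have $s_I=0$ and $\lambda_{I^c}=0$. Conversely, these two conditions imply $\lambda^Ts=0$, and they make $s+\lambda\ge0$ equivalent to $s,\lambda\ge0$. This proves the first claim.

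On $D$, we also have $\lambda^Ts=(Mx+q)^T(x-x^0)+\lambda^Ts^0$, which is a convex quadratic function. One convex quadratic program therefore finds a point of $D_0$. Maximizing each $\lambda_i$ over the polyhedron (16) then determines $I$. ∎

Identity (16) is the classical description of the solution set of a monotone linear complementarity problem [9]. It lets us replace a slack variable by its multiplier, so the number of inequalities never grows.

To control the coefficients, we use the height of a subspace in the sense of Schmidt [17]. For a rational subspace $L\subseteq\mathbb R^n$ of dimension $d$, let $h(L)$ be the least value of $|\xi|_1$ over the nonzero integer vectors $\xi$ on the line $\Lambda^dL\subseteq\Lambda^d\mathbb R^n$. The coordinates of $\xi$ are proportional to the maximal minors of a basis matrix of $L$. In particular, $h(\{0\})=1$.

**Lemma 4.** Let $G$ be an integer $n\times n$ matrix with $G+G^T\succeq0$, and let $L'=\{u\in L:Gu\in L^\perp\}$. Then
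$$h(L')\le(1+2|G|_1)^n\,h(L).$$

*Proof:* Put $H=G+G^T$, $J=G-G^T$ and $R=\{u\in L:Ju\in L^\perp\}$. If $u\in L'$, then $u^THu=0$, and hence $Hu=0$. Since $2G=H+J$, we obtain
$$L'=R\cap\ker H.$$

For a vector $c$ and for the skew-symmetric matrix $J$, the contractions on the exterior algebra are the linear maps
$$\begin{aligned}
\iota_c(y_1\wedge\dots\wedge y_d)&=\sum_i(-1)^{i-1}(c^Ty_i)\bigwedge_{l\ne i}y_l,\\
\iota_J(y_1\wedge\dots\wedge y_d)&=\sum_{i<j}(-1)^{i+j-1}(y_i^TJy_j)\bigwedge_{l\ne i,j}y_l.
\end{aligned}$$
Let $c$ be a row of $H$. Evaluating on wedges of coordinate vectors shows that both maps preserve integer vectors and multiply $|\cdot|_1$ by at most $2|G|_1$.

By the normal form for skew-symmetric forms, $L$ has a basis $u_1,v_1,\dots,u_p,v_p,z_1,\dots,z_l$ in which the $z_i$ span $R$ and the only nonzero pairings are $u_i^TJv_i=-v_i^TJu_i=1$. Therefore
$$\iota_J^{\,p}(u_1\wedge v_1\wedge\dots\wedge u_p\wedge v_p\wedge z_1\wedge\dots\wedge z_l)=p!\;z_1\wedge\dots\wedge z_l.$$
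So $\iota_J^{\,p}$ sends a nonzero integer vector representing $L$ to a nonzero integer vector representing $R$.

Similarly, if $c$ is not orthogonal to a subspace $U$, then $\iota_c$ sends a nonzero vector representing $U$ to a nonzero vector representing $U\cap c^\perp$. Apply this to the rows of $H$ in turn, skipping those already orthogonal to the current subspace. We arrive at a nonzero integer vector representing $L'$. Every contraction lowers the degree, so at most $n$ contractions were used. ∎

**Remark 6.** The bound is linear in $h(L)$, although $L$ occurs twice in the definition of $L'$. This fails without monotonicity. For an integer $t$, take $L=\{u\in\mathbb R^3:u_2=tu_1\}$ and $Gu=(u_3,-u_2,0)$. Then $L'$ is spanned by $(1,t,t^2)$.

**Theorem 4.** Let $\Omega=\{x:Ax\le b\}$ be a nonempty polytope with $m$ inequalities, and let all $F_k$ be affine and monotone, with rational data. There are rational affine subspaces $\mathcal A_k\subseteq\mathbb R^N\times\mathbb R^m$ such that
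$$S_k=\Pi(\mathcal A_k),\qquad 0\le k\le K.$$
These subspaces and the exact point $x^*$ can be computed in time polynomial in the binary length of the input. The polynomial does not depend on $K$.

*Proof:* Positive scaling of the inequalities and of each $F_k$ does not change (1), so we may assume integer data. Starting from $\mathcal A_{-1}$, apply Lemma 3 for $k=0,\dots,K$. A final linear program extracts $x^*$ from $\mathcal A_K$. The programs in Lemma 3 serve only to find $I$, and their solutions are discarded. It remains to show that the descriptions $\mathcal A_k=u_k+L_k$ have polynomial size, uniformly in $k$.

*Direction spaces.* At step $k$, put
$$\tilde L=L_{k-1}\times\{\lambda\in\mathbb R^m:\lambda_{I^c}=0\},\qquad G(x,s,\lambda)=(M_kx,-\lambda,s).$$
Then $h(\tilde L)=h(L_{k-1})$ and $G+G^T\succeq0$. The subspace $\{u\in\tilde L:Gu\in\tilde L^\perp\}$ is given by
$$(x,s)\in L_{k-1},\qquad (M_kx,-\lambda)\in L_{k-1}^\perp,\qquad s_I=0,\qquad\lambda_{I^c}=0.$$
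By (15), its image under $(x,s,\lambda)\mapsto(x,s+\lambda)$ is $L_k$. On this subspace, the map only deletes zero coordinates and reorders the others, so it preserves height. Lemma 4 gives
$$h(L_k)\le(1+2|M_k|_1+4m)^{N+2m}\,h(L_{k-1}).$$
Also, $h(L_{-1})\le(1+|A|_1)^N$. Hence $\log h(L_k)$ is bounded by a single polynomial in the input length.

We store $L_k$ by its reduced echelon basis, computed by Gaussian elimination. Up to sign, its entries are ratios of maximal minors. Their numerators and denominators are therefore at most $h(L_k)$. A basis of $L_k^\perp$ can be read off from it.

*Offsets.* Take $u_{-1}=(0,b)$. After clearing the denominators of the stored bases, the conditions in (15) form a consistent linear system
$$B\,(x,s,\lambda)=Uu_{k-1}+v.$$
The integer arrays $B,U,v$ depend only on $L_{k-1}$, $M_k$, $q_k$ and $I$. They thus have uniformly polynomial size.

Take $u_k=(x,s+\lambda)$ from a basic solution of this system. By Cramer's rule,
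$$u_k=(U'u_{k-1}+v')/\Delta,$$
where $U'$, $v'$ and $\Delta\neq0$ are integral and of uniformly polynomial size. Each level therefore adds only polynomially many bits to the numerators and the common denominator of the offset. Since $K$ is at most the input length, the proof is complete. ∎

**Remark 7.** Theorem 4 extends to penalty terms at any level, that is, to maps $F_k(x)=M_kx+q_k+B_k^T(B_kx-d_k)_+$ with $M_k+M_k^T\succeq0$.

To see this, adjoin variables $t^k\ge(B_kx-d_k)_+$, with an upper bound large enough for all $x\in\Omega$. At level $k$, use the affine monotone map with components $M_kx+q_k$ in $x$, $t^k$ in $t^k$, and zero elsewhere. A point solves this VI exactly when it minimizes the convex function $(x',t')\mapsto(M_kx+q_k)^Tx'+\|t'^k\|^2/2$ over the current set. By induction, this means that $t^k=(B_kx-d_k)_+$ and $x\in S_k$.

## V. Examples

### A. A Price That Differs Between Equilibria

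On $[-5,5]^2$, take the shared constraint $\alpha\le0$, the penalty $P=\alpha_+^2/2$ and the pseudo-gradient $F=(\beta-1,-\alpha)$. This game satisfies the assumptions of [1]. Its variational equilibria form the segment $\{0\}\times[-5,1]$, and the multiplier of the shared constraint is $1-\beta$. In Lemma 3, this multiplier replaces the slack $-\alpha$ and produces the new inequality $\beta\le1$.

The weighted solution has $\alpha>0$, so (5) applies and gives
$$\beta=\frac{1}{1+\delta\varepsilon+\delta^2}.$$
The Tikhonov term pulls toward $\beta=0$. The finite penalty pulls toward $\beta=1$, where the price is zero. The game $\Gamma_K$ repeats this competition at every level.

### B. Geometric Weights

In $\Gamma_K$, take $w_k=\theta^k$ and let $\theta\downarrow0$. By (5), $\beta_k\to1$ for $k<K-1$ and $\beta_{K-1}\to1/2$. The correct value of each is zero. Thus the method converges to a wrong point, although every ratio of adjacent weights tends to zero.

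For $K=6$, the game has eleven players. An error of at most $0.01$ requires $E(w)\le2/99$, and hence $w_0/w_K\ge49.5^{63}>10^{106}$.

### C. Exponentially Many Facets

Let one player minimize $x^Ty-t$ over $x\in[-1,1]^n$. Let the other maximize it over $(y,t)$ with $|y_i|\le t\le1$. The joint action set has $4n+1$ inequalities. The equilibrium set is $\{x:|x|_1\le1\}\times\{(0,0)\}$, which has $2^n$ facets. So the auxiliary variables in Theorem 4 are needed even after one level.

## VI. Conclusions

For piecewise affine monotone games with $K+1$ ranked objectives, the regularized penalty method selects the nested equilibrium in every game exactly when $w_k^2/(w_{k-1}w_K)\to0$ for all $k$. This forces doubly exponential weights, a cost that potential games do not incur. In the affine case, the cost belongs to the method, since the nested equilibrium can be computed exactly in polynomial time. The exact algorithm is centralized. Whether distributed first-order dynamics with auxiliary states can avoid the doubly exponential cost remains open.
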